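\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{Curvature-Scaled Backpressure with Near-Optimal Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a backpressure algorithm that uses one-hop messages, knows neither the topology nor the arrival statistics, and keeps the expected total backlog small at all times. The bound is a logarithmic multiple of the least amount of data that must be in transit, plus a single-server queueing term for each source. Unlike the usual $B/(2\delta)$ guarantee, it divides only the arrival variances by the capacity slack $\delta$. For constant arrivals the backlog is within a logarithmic factor of that of the best centralized policy, on every network and up to full load. We prove that the variance term has the optimal order in the worst case, and that no local policy can replace the logarithm by a constant.
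\end{abstract}

\section{Introduction}

We study how much data must wait in a multihop network whose nodes choose routes and schedules using only messages from their neighbors. Traffic for $K$ flows arrives at unknown rates and shares links of limited capacity. By Little's law, the total backlog determines the mean delay.

Backpressure (BP) \cite{TE} gives each link to the flow whose queue drops the most across it. If the arrival rates remain supportable when each is raised by $\delta$, the long-run average backlog of BP is at most $B/(2\delta)$. The constant $B$ collects the squared capacities of the nodes and the second moments of the arrivals \cite{GNT}. This bound diverges as $\delta\to0$ even when there is no randomness, and it charges for parts of the network that the traffic does not need. The loss is not only in the analysis. BP moves data by building a slope of queue lengths, so that a route of $n$ hops can hold order $n^2$ packets \cite{BSS}.

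Zargham, Ribeiro and Jadbabaie \cite{ZRJ} proposed to correct this with curvature information. Their accelerated backpressure (ABP) algorithm replaces queue lengths by priorities that follow approximate Newton steps. Their main result \cite[Proposition 3 and Corollary 1]{ZRJ} states a long-run bound $B/(2\delta)$ for the priorities, with an unspecified $B$, and infers that the queues are stable. The reduction in backlog is shown by simulation only.

Other work addresses parts of the problem. Shortest-path biases reduce the number of hops traveled \cite{BSS,YSRL}, and place-holder bits and momentum improve the dependence of the backlog on a utility parameter \cite{HN,LESB}. The proximal methods of Yu and Neely \cite{YN} and Wang and Shroff \cite{WS} keep queues bounded without slack. They treat deterministic problems in which the algorithm chooses the source rates, and their queue bounds involve norms of an optimal primal--dual pair. Liu, Tan and Xu \cite{LTX} give finite-time minimax bounds for centrally scheduled single-hop queues. To our knowledge, no earlier local routing policy is known to stay within a polylogarithmic factor of the optimal backlog on every network, even for constant arrivals.

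Our routing rule builds on Sherman's area-convex regularizer \cite{She}, which has been used to solve static flow problems \cite{She,CGS}. The closest use is by Emdin, Guerraoui and Paramonov \cite{EGP}. They apply it in a distributed single-commodity computation, and they observe that with a small floor on the variables its cost is a logarithm times the volume of the comparison flow. We use that observation. Their guarantee concerns averaged iterates for a fixed problem, and each of their steps has an inner loop of logarithmically many rounds. Here the iterates are themselves the transmissions, each step is explicit, and the input is random.

Section \ref{sec:pre} describes the model and the benchmark. Section \ref{sec:alg} constructs curvature-scaled backpressure (CBP). Section \ref{sec:ana} bounds its backlog, and Section \ref{sec:low} gives lower bounds.

Our main result is Proposition \ref{prop:main}. Let $a$ be the vector of arrival rates, in units for which the total rate is at least one. Let $C$ be the total link capacity, and let $H(u)$ be the least total link rate that supports the rates $u$. CBP satisfies
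\begin{equation}\label{eq:intro}
\sup_{t}\ \E[\text{total backlog in slot }t]
=O\Big(H(a+\delta)\log(1+KC)+\sum_{i,k}\Big[\frac{(\sigma_i^k)^2}{\delta_i^k}+b_i^k\Big]\Big)
\end{equation}
simultaneously for all vectors $\delta\ge0$ such that $a+\delta$ is supportable. Here $\sigma_i^k$ and $b_i^k$ are the standard deviation and the burst size of the arrivals of flow $k$ at node $i$, and sources without randomness contribute nothing to the sum. The implied constant is absolute. Thus the guarantee of \cite{ZRJ} is replaced, for a new algorithm with less communication, by an explicit bound on the physical queues that holds in every slot and is nearly optimal.

\section{Preliminaries}\label{sec:pre}

The network is a directed graph $(\mathcal V,\mathcal E)$ without loops or isolated nodes. Link $(i,j)$ has capacity $C_{ij}>0$, and $C=\sum_{(i,j)}C_{ij}$. Control messages may cross a link in either direction. Flow $k\in\{1,\dots,K\}$ has destination $o_k$. As in \cite{ZRJ}, data is divisible and links do not interfere. The admissible rate vectors are
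\[
\R=\Big\{r\ge0:\ \sum_k r_{ij}^k\le C_{ij}\ \text{ for all }(i,j)\in\mathcal E\Big\}.
\]
Node quantities are indexed by the pairs $(i,k)$ with $i\ne o_k$. We write
\[
\Out_i^k(r)=\sum_{j:(i,j)\in\mathcal E}r_{ij}^k,\qquad
\In_i^k(r)=\sum_{j:(j,i)\in\mathcal E}r_{ji}^k,\qquad
Ar=\Out(r)-\In(r).
\]

\subsection{Queues and arrivals}

At the start of slot $t\ge1$, an amount $a_i^k(t)\ge0$ of flow $k$ arrives at node $i$. Let $q_i^k(t)$ be the amount then stored there. The network is initially empty, so $q(1)=a(1)$. Given rates $r(t)\in\R$, the node sends $\min\{q_i^k(t),\Out_i^k(r(t))\}$ units, of which at most $r_{ij}^k(t)$ go to $j$. Data travels one hop per slot and leaves on reaching its destination. Hence
\begin{equation}\label{eq:queue}
q(t+1)\le\big[q(t)-\Out(r(t))\big]^++\In(r(t))+a(t+1).
\end{equation}
The total backlog is $Q(t)=\|q(t)\|_1$.

The vectors $a(t)$ are independent and identically distributed with mean $a$. Their coordinates may be dependent. For a coordinate with centered arrivals $\xi=a_i^k(t)-a_i^k$ and standard deviation $\sigma=\sigma_i^k>0$, a \emph{burst size} is a number $b=b_i^k>0$ such that
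\begin{equation}\label{eq:burst}
\E\big[\xi^2e^{|\xi|/b}\big]\le2\sigma^2 .
\end{equation}
We assume that one exists, and we set $b=0$ when $\sigma=0$. If $|\xi|\le M$, then $b=M/\ln2$ is a burst size. For Poisson arrivals the moment generating function gives $\E[\xi^2e^{|\xi|/(1+\sigma)}]=O(\sigma^2)$, so H\"older's inequality gives a burst size $b=O(1+\sigma)$.

\subsection{The amount of data in transit}

A vector $u\ge0$ is \emph{supportable} if $Ar\ge u$ for some $r\in\R$. In that case we define
\begin{equation}\label{eq:H}
H(u)=\min\{\|r\|_1:\ r\in\R,\ Ar\ge u\}.
\end{equation}
This is the value of the minimum-resource routing problem of \cite{BSS}. It equals the total rate $\|u\|_1$ times the least achievable mean hop count, and $\|u\|_1\le H(u)\le C$. Since every hop takes one slot, no policy has a long-run average backlog below $H(a)$; see Proposition \ref{prop:low}.

\section{Curvature-Scaled Backpressure}\label{sec:alg}

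CBP has one parameter, $\nu\in(0,1]$. Define
\[
\ell=\ln(1+K/\nu),\qquad \phi_{ij}=\nu C_{ij}/K,\qquad x_{ij}^k(t)=r_{ij}^k(t)+\phi_{ij}.
\]
Each pair $(i,k)$ keeps a virtual queue $z_i^k$, a priority $\lambda_i^k\in[0,1]$, and a declared arrival rate $u_i^k\ge0$. Destinations have priority $\lambda_{o_k}^k=0$. For $t\le0$ we set $r(t)=0$, $z(t)=0$ and $\lambda(t)=0$.

\subsection{Priorities and link rates}

The virtual queues and the priorities are
\begin{align}
z(t)&=\big[z(t-1)+u(t)+\In(r(t-1))-\Out(r(t))\big]^+,\label{eq:z}\\
\lambda_i^k(t)&=\min\Big\{1,\frac{z_i^k(t)}{d_i^k(t)}\Big\},\qquad
d(t)=\Out(x(t))+\In(x(t)).\label{eq:lambda}
\end{align}
The divisor $d$ plays the role of the Hessian in ABP. With entropy link costs and inactive rate constraints, the dual Hessian is a graph Laplacian with weights proportional to $x$, so its diagonal is proportional to $d$. A node that carries little of a flow therefore needs little of it in storage to exert full pressure.

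For each link and flow define the pressure $p$, a correction $c$, and a gain $\gamma$:
\begin{align}
p_{ij}^k&=\lambda_i^k-\lambda_j^k,\qquad
c_{ij}^k=\lambda_i^k-\tfrac12(\lambda_i^k)^2-2\lambda_j^k-\tfrac12(\lambda_j^k)^2,\nonumber\\
\gamma(t)&=p(t-1)+c(t-1)-c(t-2).\label{eq:gamma}
\end{align}
The correction extrapolates the pressure, as in optimistic mirror descent \cite{RS}. It also compensates for the change in $d$ and for the one-slot transit time. The rates are updated by
\begin{equation}\label{eq:r}
r_{ij}^k(t)=\Big[x_{ij}^k(t-1)\exp\Big(\frac{\gamma_{ij}^k(t)}{40}-\mu_{ij}\Big)-\phi_{ij}\Big]^+,
\end{equation}
where $\mu_{ij}\ge0$ is the least number for which $\sum_kr_{ij}^k(t)\le C_{ij}$. This is a mirror step for the shifted relative entropy (see \cite{BCN})
\[
D(\rho,r)=\sum_{(i,j),k}\Big[(\rho_{ij}^k+\phi_{ij})\ln\frac{\rho_{ij}^k+\phi_{ij}}{r_{ij}^k+\phi_{ij}}-\rho_{ij}^k+r_{ij}^k\Big].
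\]
The next proposition records the two properties of the step that we use.

\begin{proposition}\label{prop:step}
Let $\kappa=e^{1/10}$. For every $t\ge1$ we have $x(t)\le\kappa\,x(t-1)$ entrywise, and for every $\rho\in\R$,
\begin{equation}\label{eq:three}
\ip{\gamma(t)}{\rho-r(t)}\le40\big[D(\rho,r(t-1))-D(\rho,r(t))-D(r(t),r(t-1))\big].
\end{equation}
\end{proposition}

\begin{IEEEproof}
The entries of $p$ lie in $[-1,1]$ and those of $c$ lie in $[-\frac52,\frac12]$, so $\gamma\le4$. By \eqref{eq:r}, $x(t)\le\max\{\phi,\kappa x(t-1)\}=\kappa x(t-1)$.

Equation \eqref{eq:r} and the choice of $\mu_{ij}$ are the Karush--Kuhn--Tucker conditions for maximizing the concave function $\ip{\gamma(t)}{r}-40D(r,r(t-1))$ over $\R$. First-order optimality gives
\[
\ip{\gamma(t)}{\rho-r(t)}\le40\ip{\ln x(t)-\ln x(t-1)}{\rho-r(t)}.
\]
Expanding the definition of $D$ shows that the right side equals that of \eqref{eq:three}.
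\end{IEEEproof}

\subsection{Declared arrival rates}

A source with random arrivals should ask for more than its mean rate, but it does not know how much spare capacity there is. CBP lets it ask for a generous margin, and reduces the margin as the source accumulates priority. Omitting the indices $i,k$, let
\begin{equation}\label{eq:mv}
m(t)=\frac1t\sum_{\tau=1}^ta(\tau),\qquad v(t)=\frac1t\sum_{\tau=1}^t\big(a(\tau)-m(t)\big)^2,
\end{equation}
and, with the convention $0/0=0$,
\begin{equation}\label{eq:u}
u(t)=m(t)+\frac{v(t)}{h(t)},\qquad h(t)^2=v(t)+\sum_{\tau=1}^{t-1}\lambda(\tau)v(\tau).
\end{equation}
The form of $u$ is that of a Gaussian effective bandwidth \cite{Kel}. The choice of $h$ follows the self-confident step sizes of online learning \cite{ACG}, with time weighted by priority.

\begin{algorithm}[ht]
\caption{Curvature-scaled backpressure at node $i$}\label{alg}
\For{$t=1,2,\dots$}{
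Observe the arrivals and compute $\{u_i^k(t)\}_k$ from \eqref{eq:mv} and \eqref{eq:u}\;
\For{each outgoing link $(i,j)$}{
Compute $\{r_{ij}^k(t)\}_k$ from \eqref{eq:gamma} and \eqref{eq:r}\;
Transmit stored data at these rates and report the rates to $j$\;}
Compute $\{z_i^k(t),\lambda_i^k(t)\}_k$ from \eqref{eq:z} and \eqref{eq:lambda}\;
Report $\{\lambda_i^k(t)\}_k$ to the tail of each incoming link\;}
\end{algorithm}

Algorithm \ref{alg} gives the node protocol. In each slot a link carries $K$ rates forward and $K$ priorities backward. ABP needs these two exchanges and a third one involving $K\times K$ matrices. The declared rate requires three running sums, and $\mu_{ij}$ is found by water-filling.

\section{Stability Analysis}\label{sec:ana}

A Lyapunov function built from a changing Hessian has a drift term caused by that change. In \cite{ZRJ} this term, a quadratic form in the priorities, is taken to be bounded by a constant. We do not rely on that step. The correction in \eqref{eq:gamma} cancels the term, and the resulting drift inequality has no additive constant. This gives the following bound on every sample path.

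\begin{proposition}\label{prop:net}
Run \eqref{eq:z}--\eqref{eq:r} with arbitrary declared rates $u(t)\ge0$. Let $\rho(1),\dots,\rho(T)\in\R$ be arbitrary, let $\rho(0)=0$, and put $V=\sum_{t=1}^T\|\rho(t)-\rho(t-1)\|_1$. Then
\begin{equation}\label{eq:net}
\|z(T)\|_1+\|r(T)\|_1\le60\,\ell V+2\nu C+\sum_{t=1}^T\ip{\lambda(t)}{u(t)-A\rho(t)}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Write $\Delta g(t)=g(t)-g(t-1)$ for any sequence $g$. Put $s=p-c$, so that
\[
s_{ij}^k=\lambda_j^k+\tfrac12(\lambda_i^k)^2+\tfrac12(\lambda_j^k)^2 .
\]
Define
\begin{align*}
P(t)&=\sum_{i,k}\ \max_{0\le l\le1}\big[\,l\,z_i^k(t)-\tfrac12l^2d_i^k(t)\big],\\
N(t)&=\sum_{i,k}d_i^k(t-1)\big(\Delta\lambda_i^k(t)\big)^2
=\sum_{(i,j),k}x_{ij}^k(t-1)\Big[\big(\Delta\lambda_i^k(t)\big)^2+\big(\Delta\lambda_j^k(t)\big)^2\Big].
\end{align*}
For $\rho\in\R$ the Lyapunov function is
\[
L_t(\rho)=P(t)+40D(\rho,r(t))-\ip{p(t)-c(t-1)}{\rho-r(t)}+\tfrac13N(t).
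\]
We first show that
\begin{equation}\label{eq:drift}
L_t(\rho)-L_{t-1}(\rho)\le\ip{\lambda(t)}{u(t)-A\rho}.
\end{equation}

\emph{The node terms.} By \eqref{eq:lambda}, the maxima in $P(t)$ are attained at $\lambda(t)$. Strong concavity at the constrained maximizer $\lambda(t-1)$ gives
\[
P(t-1)\ge\ip{\lambda(t)}{z(t-1)}-\tfrac12\ip{d(t-1)}{\lambda(t)^2}+\tfrac12N(t),
\]
where the square is entrywise. Whenever the projection in \eqref{eq:z} is active, the corresponding entry of $\lambda(t)$ is zero. Therefore
\[
\Delta P(t)\le\ip{\lambda(t)}{u(t)-Ar(t)-\In(\Delta r(t))}-\tfrac12\ip{\Delta d(t)}{\lambda(t)^2}-\tfrac12N(t).
\]
Collecting terms by links, we have $\ip{\lambda}{Ar}=\ip{p}{r}$ and
$\ip{\lambda}{\In(\Delta r)}+\frac12\ip{\Delta d}{\lambda^2}=\ip{s}{\Delta r}$. Thus
\begin{equation}\label{eq:dP}
\Delta P(t)\le\ip{\lambda(t)}{u(t)-A\rho}+\ip{p(t)}{\rho-r(t)}-\ip{s(t)}{\Delta r(t)}-\tfrac12N(t).
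\end{equation}

\emph{The link terms.} Insert \eqref{eq:three} and \eqref{eq:dP} into $L_t(\rho)-L_{t-1}(\rho)$, and write $\rho-r(t-1)=\rho-r(t)+\Delta r(t)$. The vector multiplying $\rho-r(t)$ is
\[
p(t)-\gamma(t)-[p(t)-c(t-1)]+[p(t-1)-c(t-2)]=0 .
\]
The vector multiplying $\Delta r(t)$ is
\[
\eta=p(t-1)-c(t-2)-s(t)=\Delta c(t-1)-\Delta s(t).
\]
Hence \eqref{eq:drift} follows once we prove
\begin{equation}\label{eq:err}
\ip{\eta}{\Delta r(t)}-40D(r(t),r(t-1))\le\tfrac16N(t)+\tfrac13N(t-1).
\end{equation}

\emph{The remainder.} Since priorities lie in $[0,1]$, we have
\[
|\Delta s_{ij}^k|\le|\Delta\lambda_i^k|+2|\Delta\lambda_j^k|,\qquad
|\Delta c_{ij}^k|\le|\Delta\lambda_i^k|+3|\Delta\lambda_j^k|.
\]
By Cauchy--Schwarz and $x(t-1)\le\kappa x(t-2)$, with sums over links and flows,
\[
\sum x(t-1)\big(\Delta s(t)\big)^2\le5N(t),\qquad
\sum x(t-1)\big(\Delta c(t-1)\big)^2\le10\kappa N(t-1).
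\]
Taylor's theorem gives $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge(\alpha-\beta)^2/(2\max\{\alpha,\beta\})$ for $\alpha,\beta>0$. By Proposition \ref{prop:step}, the left side of \eqref{eq:err} is therefore at most
\[
\sum\Big[\eta\,\Delta r(t)-\frac{20(\Delta r(t))^2}{\kappa\,x(t-1)}\Big]
\le\frac{\kappa}{80}\sum x(t-1)\,\eta^2
\le\frac\kappa8N(t)+\frac{\kappa^2}4N(t-1).
\]
As $\kappa/8<1/6$ and $\kappa^2/4<1/3$, this proves \eqref{eq:err} and \eqref{eq:drift}.

\emph{Summation.} On $\R$, the partial derivatives of $D(\rho,r)$ in $\rho$ are $\ln\frac{\rho+\phi}{r+\phi}\in[-\ell,\ell]$. The entries of $p(t)-c(t-1)$ lie in $[-\frac32,\frac72]$. So each $L_t$ is $(40\ell+\frac72)$-Lipschitz for $\|\cdot\|_1$. Apply \eqref{eq:drift} with $\rho=\rho(t)$, sum over $t$, and use $L_0(0)=0$ to get
\begin{equation}\label{eq:sum}
L_T(\rho(T))\le(40\ell+\tfrac72)V+\sum_{t=1}^T\ip{\lambda(t)}{u(t)-A\rho(t)}.
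\end{equation}

It remains to bound the left side from below. Abbreviate $r=r(T)$ and $\rho=\rho(T)$, and note that $\|x(T)\|_1=\|r\|_1+\nu C$. Taking $l=1$ gives
\[
P(T)\ge\|z(T)\|_1-\|r\|_1-\nu C .
\]
Nonnegativity of $\alpha\ln(\alpha/\beta')-\alpha+\beta'$ at $\beta'=7\beta/8$ gives $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge\beta/8-\alpha\ln(8/7)$. Since $40\ln(8/7)<\frac{11}2$,
\[
40D(\rho,r)\ge5(\|r\|_1+\nu C)-\tfrac{11}2(\|\rho\|_1+\nu C).
\]
The third term of $L_T(\rho)$ is at least $-\frac72\|\rho\|_1-\frac32\|r\|_1$, and $N(T)\ge0$. Adding these bounds,
\[
L_T(\rho)\ge\|z(T)\|_1+\|r\|_1-9\|\rho\|_1-2\nu C .
\]
Finally, $\|\rho\|_1\le V$, and $40\ell+\frac{25}2\le60\ell$ because $\ell\ge\ln2$. Together with \eqref{eq:sum} this proves \eqref{eq:net}.
\end{IEEEproof}

The last term of \eqref{eq:net} separates over the sources. Each source is charged its priority times the excess of its declared rate over a supportable rate. A source that declares too little instead builds up the shortfall
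\begin{equation}\label{eq:y}
y(t)=[y(t-1)+a(t)-u(t)]^+,\qquad y(0)=0,
\end{equation}
which appears only in the analysis. The next proposition shows that rule \eqref{eq:u} balances these two costs for every slack at once, whatever the rest of the network does.

\begin{proposition}\label{prop:src}
Fix a pair $(i,k)$ with $\sigma>0$ and omit its indices. Let $\lambda(t)\in[0,1]$ be any random sequence, with arbitrary dependence on the arrivals, and define $u$ and $y$ by \eqref{eq:u} and \eqref{eq:y}. For all $T\ge1$ and $\delta\ge0$,
\begin{equation}\label{eq:src}
\E\Big[y(T)+\sum_{t=1}^T\lambda(t)\big(u(t)-a-\delta\big)\Big]
\le60\Big(\min\Big\{\frac{\sigma^2}\delta,\ \sigma\sqrt T\Big\}+4b\Big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
It suffices to prove the bound $60w$, where $w=\sigma^2/\delta+4b$, for all $\delta>0$. Indeed, the left side at any $\delta\ge0$ exceeds its value at $\delta'=2\sigma/\sqrt T$ by at most $\delta'T$. It is then at most $32\sigma\sqrt T+240b$.

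\emph{Estimation errors.} Let $S_t$ be a random walk with $S_0=0$ whose i.i.d.\ increments have mean $-\mu<0$ and finite variance. Spitzer's identity \cite{Spi} and Kingman's bound \cite{Kin} state that
\begin{equation}\label{eq:SK}
\sum_{t\ge1}\E[S_t/t]^+=\E\sup_{t\ge0}S_t\le\frac{\mathrm{Var}(S_1)}{2\mu}.
\end{equation}
Put $\xi(t)=a(t)-a$, $\zeta(t)=\frac12\xi(t)^2e^{|\xi(t)|/(4b)}$ and $f(t)=\frac1t\sum_{\tau\le t}\zeta(\tau)$. Condition \eqref{eq:burst} implies
\[
\sigma^4\le\E\xi^4\le2b^2\sigma^2,\qquad
\E\zeta\le2^{-3/4}\sigma^2\le\tfrac35\sigma^2,\qquad
\E\zeta^2\le\tfrac65b^2\sigma^2 .
\]
These follow, in order, from $e^\alpha\ge1+\alpha^2/2$, from H\"older's inequality, and from $\alpha^2e^{\alpha/2}\le16e^{\alpha-2}$, where $\alpha=|\xi|/b$. Define
\[
Y_1=\sum_{t\ge1}[m(t)-a-\tfrac\delta2]^+,\qquad
Y_2=\sum_{t\ge1}[v(t)-2\sigma^2]^+,\qquad
Y_3=\sum_{t\ge1}[f(t)-v(t)]^+ .
\]
We claim that
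\begin{equation}\label{eq:Y}
\E Y_1\le\sigma^2/\delta,\qquad\E Y_2\le b^2,\qquad\E Y_3\le16b^2 .
\end{equation}
Note that $v(t)=\frac1t\sum_{\tau\le t}\xi(\tau)^2-(m(t)-a)^2$. The first two bounds follow from \eqref{eq:SK} with increments $\xi-\delta/2$ and $\xi^2-2\sigma^2$. For the third, the inequality $[\alpha-\beta]^+\le\alpha^2/(4\beta)$ with $\alpha=(m(t)-a)^2$ and $\beta=\sigma^2/5$ gives
\[
[f(t)-v(t)]^+\le\Big[\frac1t\sum_{\tau\le t}\Big(\zeta(\tau)-\xi(\tau)^2+\frac{\sigma^2}5\Big)\Big]^++\frac{5(m(t)-a)^4}{4\sigma^2}.
\]
The increments in the first term have mean at most $-\sigma^2/5$. Their variance is at most $\E\zeta^2$, because $|\zeta-\xi^2|\le\zeta$. By \eqref{eq:SK}, this term contributes at most $3b^2$ to $\E Y_3$. Also $\E(m(t)-a)^4\le3\E\xi^4/t^2$, so the second term contributes at most $\frac{15}2\cdot\frac{\pi^2}6b^2<13b^2$. This proves \eqref{eq:Y}.

\emph{The charge.} Let $\Lambda=\sum_{t\le T}\lambda(t)$ and $h_*=(2\sigma^2(1+\Lambda)+Y_2)^{1/2}$. With $G(t)=\sum_{\tau\le t}\lambda(\tau)v(\tau)$, we have $G(t)\le h(t)^2\le h_*^2$ for $t\le T$. Hence
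\[
\sum_{t\le T}\frac{\lambda(t)v(t)}{h(t)}\le\sum_{t\le T}\frac{G(t)-G(t-1)}{\sqrt{G(t)}}\le2\sqrt{G(T)}\le2h_* .
\]
Using $\delta\ge\sigma^2/w$ and the definition of $h_*$, we obtain
\begin{equation}\label{eq:charge}
\sum_{t\le T}\lambda(t)(u(t)-a-\delta)\le Y_1+2h_*-\frac{\delta\Lambda}2
\le Y_1+2h_*-\frac{h_*^2}{4w}+\frac{2\sigma^2+Y_2}{4w}.
\end{equation}

\emph{The shortfall.} For each integer $j\ge1$ let
\[
X_j=\max_{0\le n\le T}\ \sum_{t=n+1}^T\Big(a(t)-m(t)-\frac{f(t)}{jw}\Big).
\]
These variables do not involve the priorities. Let $J=\lceil h_*/w\rceil\ge1$. For $t\le T$ we have $h(t)\le Jw$, so $u(t)\ge m(t)+f(t)/(Jw)-[f(t)-v(t)]^+/w$. Unrolling \eqref{eq:y} gives
\begin{equation}\label{eq:short}
y(T)=\max_{0\le n\le T}\sum_{t=n+1}^T(a(t)-u(t))\le X_J+Y_3/w .
\end{equation}

To bound $X_j$ we run time backward. For $0\le t\le T$, let $\mathcal F_t$ be generated by the unordered multiset $\{a(1),\dots,a(t)\}$ and by $a(t+1),\dots,a(T)$. These $\sigma$-fields grow as $t$ decreases. Given $\mathcal F_t$, the values $m(t)$ and $f(t)$ are known, and by exchangeability $a(t)$ is a uniform draw from the multiset. Put $\theta=1/(jw)\le1/(4b)$. Then $e^{\theta\xi}\le1+\theta\xi+\theta^2\zeta$, and so
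\[
\E\big[e^{\theta(a(t)-m(t))}\mid\mathcal F_t\big]
\le e^{-\theta(m(t)-a)}\big(1+\theta(m(t)-a)+\theta^2f(t)\big)\le e^{\theta^2f(t)}.
\]
It follows that $\exp\big(\theta\sum_{t=n+1}^T(a(t)-m(t)-\theta f(t))\big)$, for $n=T,T-1,\dots,0$, is a nonnegative supermartingale adapted to $\mathcal F_n$ and started at $1$. The maximal inequality yields
\begin{equation}\label{eq:tail}
\Pr(X_j\ge\alpha)\le e^{-\alpha/(jw)}\qquad\text{for all }\alpha\ge0.
\end{equation}

\emph{Combining the bounds.} Let $g_j=50+(j-1)^2/4-2j$. Then $g_j\ge j(j/8+5/2)$, since the difference is $(j-20)^2/8+1/4$. As $(J-1)w\le h_*\le Jw$,
\[
X_J+2h_*-\frac{h_*^2}{4w}\le X_J+(50-g_J)w\le50w+\sum_{j\ge1}[X_j-g_jw]^+ .
\]
By \eqref{eq:tail}, the expectation of the last sum is at most
\[
w\sum_{j\ge1}je^{-g_j/j}\le we^{-5/2}\sum_{j\ge1}je^{-j/8}\le64e^{-5/2}w<6w .
\]
By \eqref{eq:Y} and $\sigma^2\le2b^2$, the remaining terms of \eqref{eq:charge} and \eqref{eq:short} have total expectation at most $\sigma^2/\delta+5b^2/(4w)+16b^2/w\le2w$. The left side of \eqref{eq:src} is thus at most $58w$.
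\end{IEEEproof}

We now combine the two estimates and pass from the virtual queues to the physical ones.

\begin{proposition}[Main result]\label{prop:main}
Route according to Algorithm \ref{alg} with any $\nu\in(0,1]$. For every $T\ge1$ and every vector $\delta\ge0$ such that $a+\delta$ is supportable,
\begin{equation}\label{eq:main}
\E Q(T)\le60\,H(a+\delta)\ln\Big(1+\frac K\nu\Big)+2\nu C
+60\sum_{i,k:\ \sigma_i^k>0}\Big(\min\Big\{\frac{(\sigma_i^k)^2}{\delta_i^k},\ \sigma_i^k\sqrt T\Big\}+4b_i^k\Big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
We claim that $[q(t)-\Out(r(t))]^+\le y(t)+z(t)$ for all $t\ge1$. We have
\[
q(t)\le y(t-1)+z(t-1)+\In(r(t-1))+a(t).
\]
For $t=1$ this is the initial condition, and for $t>1$ it follows from \eqref{eq:queue} and the claim at $t-1$. Subtract $\Out(r(t))$, and add and subtract $u(t)$. The right side becomes the sum of the two expressions inside the brackets of \eqref{eq:z} and \eqref{eq:y}, which proves the claim at $t$. Summing over $(i,k)$ gives
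\begin{equation}\label{eq:phys}
Q(T)\le\|y(T)\|_1+\|z(T)\|_1+\|r(T)\|_1 .
\end{equation}

Apply Proposition \ref{prop:net} with $\rho(1)=\dots=\rho(T)$ equal to a minimizer in \eqref{eq:H} for $a+\delta$. Then $V=H(a+\delta)$ and $A\rho(t)\ge a+\delta$. Since $\lambda\ge0$,
\[
Q(T)\le60\,\ell H(a+\delta)+2\nu C+\sum_{i,k}\Big[y_i^k(T)+\sum_{t=1}^T\lambda_i^k(t)\big(u_i^k(t)-a_i^k-\delta_i^k\big)\Big].
\]
If $\sigma_i^k=0$, then $u_i^k(t)=a_i^k$ and $y_i^k(t)=0$, so the bracket is nonpositive. Proposition \ref{prop:src} bounds the expectations of the other brackets.
\end{IEEEproof}

The recursion used in \cite{ZRJ}, $\tilde q(t+1)=[\tilde q(t)+a(t)-Ar(t)]^+$, lets data cross several links in one slot. Starting from $\tilde q(1)=0$, the same induction gives $\tilde q(t+1)\le y(t)+z(t)+\In(r(t))$. So \eqref{eq:main} also bounds $\E\|\tilde q(T+1)\|_1$.

\begin{corollary}\label{cor}
Choose the unit of data so that $\|a\|_1\ge1$, suppose $a$ is supportable, and take $\nu=1/C$. Then \eqref{eq:intro} holds. In particular:
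\begin{enumerate}
\item If the arrivals are constant, then $Q(t)\le63\ln(1+KC)\,H(a)$ for all $t$. This includes rates on the boundary of the capacity region.
\item If $S$ pairs $(i,k)$ have Poisson arrivals, the others have none, and $(1+\epsilon)a$ is supportable with $0<\epsilon\le1$, then
\[
\sup_t\E Q(t)=O\big(H((1+\epsilon)a)\log(1+KC)+S/\epsilon\big).
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
We have $C\ge H(a+\delta)\ge H(a)\ge1$. Hence $\nu\le1$ and $2\nu C=2\le3\ln(1+KC)H(a)$. This gives \eqref{eq:intro}, and the first item follows with $\delta=0$. For the second take $\delta=\epsilon a$. Each active pair then has $(\sigma_i^k)^2/\delta_i^k=1/\epsilon$ and $b_i^k=O(1+a_i^k)$, and $\|a\|_1\le H(a)$.
\end{IEEEproof}

Since $\nu$ enters through a logarithm, a polynomial overestimate of $C$ serves equally well in Corollary \ref{cor}. The choice $\nu=1$ needs no such estimate, and bounds the first two terms of \eqref{eq:main} by $O(C\log(1+K))$.

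To compare with the classical guarantee, let every $\delta_i^k$ equal a scalar $\delta$, and let $C_i$ be the total capacity incident to node $i$. The bound $B/(2\delta)$ has order at least $\sum_iC_i^2/\delta+\sum_{i,k}(\sigma_i^k)^2/\delta$. When the destinations are distinct, supportability forces $(K-1)\delta\le C_i$. The first sum is then at least $2(K-1)C$, and it diverges as $\delta\to0$. Proposition \ref{prop:main} replaces it by $O(C\log(1+K)+\sum_{i,k}b_i^k)$, which does not depend on $\delta$.

The algorithms themselves also differ in order. Consider a directed path of $n$ unit links fed with one packet per slot, a deterministic version of the example in \cite{BSS}. If BP keeps the backlog bounded, each link idles only finitely often. The integer queue lengths are then eventually strictly decreasing along the path, so $Q(t)\ge n(n+1)/2$. CBP with $\nu=1$ has $Q(t)\le44n$ at all times.

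Proposition \ref{prop:net} also covers time-varying rates, which were a motivation for ABP. Suppose the sources declare $u(t)=a(t)$, and $a(t)\le A\rho(t)$ for some sequence $\rho(t)\in\R$. Then $y=0$, and \eqref{eq:net} and \eqref{eq:phys} give $Q(T)\le60\,\ell V+2\nu C$. The backlog is thus controlled by the total variation of a supporting routing, with no slack and no statistical assumption.

\section{Lower Bounds}\label{sec:low}

We first compare with arbitrary policies, which may be centralized and may know the arrival law. Write $\bar Q=\limsup_T\frac1T\sum_{t\le T}\E Q(t)$.

\begin{proposition}\label{prop:low}
On every network with supportable $a$, every policy has $\bar Q\ge H(a)$. Moreover, let integers $n_k\ge1$ and numbers $a_k\ge\sigma_k\ge2\delta_k>0$ be given for $k=1,\dots,K$. There is a network in which flow $k$ has one source, with these values of hop count, mean, standard deviation and slack, and on which every policy has
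\[
\bar Q=\Omega\Big(H(a+\delta)+\sum_k\big[\sigma_k^2/\delta_k+b_k\big]\Big).
\]
\end{proposition}

\begin{IEEEproof}
Assume $\bar Q<\infty$. Let $\bar r(T)\in\R$ be the expected average of the amounts actually transmitted in slots $1,\dots,T$. At most $Q(t)$ units move in slot $t$, so $\|\bar r(T)\|_1\le\frac1T\sum_{t\le T}\E Q(t)$. Conservation of data gives $A\bar r(T)\ge a-\E q(T+1)/T$. Along some subsequence $\E Q(T+1)/T\to0$ and $\bar r(T)$ converges. The limit is feasible in \eqref{eq:H}, which proves $\bar Q\ge H(a)$.

For the second statement take disjoint directed paths. Path $k$ has $n_k$ links of capacity $a_k+\delta_k$, and its arrivals are $a_k\pm\sigma_k$ with equal probabilities. Then $H(a+\delta)\le\frac32H(a)$, and $b_k=\sigma_k/\ln2\le\sigma_k^2/\delta_k$.

The queue at the source of path $k$ dominates the recursion $W\mapsto[W+Z]^+$, where $Z=\pm\sigma_k-\delta_k$. The mean of this recursion increases to that of its stationary law, which has finite second moment. Equating second moments in stationarity gives the standard estimate
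\[
2\delta_k\E W=\E Z^2-\E\big([-W-Z]^+\big)^2\ge\E\big([Z]^+\big)^2\ge\sigma_k^2/8 .
\]
Hence $\bar Q\ge\sum_k\sigma_k^2/(16\delta_k)$. Averaging this with $\bar Q\ge H(a)$ completes the proof.
\end{IEEEproof}

Thus the first item of Corollary \ref{cor} is within a logarithmic factor of optimal on every instance, and \eqref{eq:intro} is optimal in the worst case up to the logarithm in its first term.

Part of that logarithm is the cost of locality. Call a policy \emph{local} if it uses a bounded number of message exchanges between neighbors per slot, and if each node initially knows only its identifier, its incident links, the flows that start or end at it, and the numbers $|\mathcal V|$, $K$ and $C$. Messages may have any size. CBP is local.

We use the following form of a theorem of Kuhn, Moscibroda and Wattenhofer \cite[Theorem 20 of the arXiv version]{KMW}; see also \cite[Appendix A]{CL}. There is a constant $c_0>0$ such that, for infinitely many $n$, some $n$-vertex graph $F$ with a perfect matching has the following property. Every possibly randomized algorithm that computes a fractional matching of $F$ in at most $c_0\sqrt{\log n/\log\log n}$ rounds of communication between neighbors returns, for some assignment of identifiers, an expected total weight of at most $n/4$. The perfect matching is the one that joins the two copies of the cluster-tree graph in their construction.

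\begin{proposition}\label{prop:local}
There are arbitrarily large networks with unit capacities and constant supportable arrivals on which every local policy has, for some assignment of identifiers,
\[
\sup_t\E Q(t)=\Omega\Big(H(a)\sqrt{\log(KC)/\log\log(KC)}\Big).
\]
\end{proposition}

\begin{IEEEproof}
For each vertex $i$ of $F$ create four nodes $s_i,i',i'',o_i$ and a link $(i',i'')$. For each ordered pair $(i,j)$ of adjacent vertices create links $(s_i,j')$ and $(j'',o_i)$. Flow $i$ arrives at $s_i$ at rate one and has destination $o_i$. Every route has three links, and the perfect matching supplies link-disjoint routes. Hence $a$ is supportable and $H(a)=3n$. Also $\log(KC)=\Theta(\log n)$.

Let vertex $i$ of $F$ simulate its four nodes. Then $T$ slots of a local policy take $O(T)$ rounds on $F$. Let $T\omega_{ij}$ be the amount of flow $i$ delivered over $(j'',o_i)$ in these slots. Only $T$ units of flow $i$ have arrived, so $\sum_j\omega_{ij}\le1$. All data leaving $j''$ has crossed $(j',j'')$, so $\sum_i\omega_{ij}\le1$. The edge weights $(\omega_{ij}+\omega_{ji})/2$ therefore form a fractional matching of $F$, whose total weight is the delivered amount divided by $2T$.

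Take $T$ to be the integer part of a sufficiently small constant times $\sqrt{\log n/\log\log n}$. By the quoted theorem, the expected delivered amount is at most $nT/2$ for some identifiers. Thus $\E Q(T+1)\ge nT/2=H(a)T/6$.
\end{IEEEproof}

\section{Conclusion}

Scaling virtual queues by the local dual curvature, and correcting the link updates for the change in that scaling, removes the additive constant from the backpressure drift inequality. Combined with a self-tuning rate margin at the sources, this gives a one-hop algorithm whose backlog is bounded in every slot by \eqref{eq:main}. We have not optimized the numerical constants.

Three questions remain. For constant arrivals, the best approximation factor of a local policy lies between the orders $\sqrt{\log(KC)/\log\log(KC)}$ and $\log(KC)$. The variance term is optimal in the worst case, but it does not exploit statistical multiplexing when many independent sources share a link. Finally, the stochastic analysis assumes light-tailed arrivals with a fixed law, and it would be useful to combine it with the bound for time-varying rates.

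\end{document}
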